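# Optimization Theory for Weight-Normalized ReLU Networks at Untuned Step Sizes: A Parity Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalization layers are credited with making gradient descent insensitive to its step size, because an excessive step inflates the weights and so lowers the effective step. We ask whether this mechanism leads to a global minimum in two-layer ReLU networks with Weight Normalization. The known guarantee requires a step size $O(\alpha^2)$, where $\alpha$ is the scale of the initial weights. We keep the step size fixed, let $\alpha\to0$, and take the width to be $m=\alpha^{-2\kappa}$. Outside explicit margins next to the integers, the answer depends on the parity of $\lfloor\kappa\rfloor$. If it is even, gradient descent converges linearly to zero loss on every dataset satisfying a mild condition. If it is odd, gradient descent converges to a spurious local minimum on a dataset of ten points. In dimension 50, convergence on this one dataset is lost and regained twelve times as $\kappa$ grows.

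## 1. Introduction

Weight Normalization (WN) [14] trains the length and the direction of each weight vector separately. The gradient of the direction parameter $v$ is orthogonal to $v$, so a gradient step can only increase $\|v\|$. This lowers the effective step size $\eta/\|v\|^2$, an effect known as automatic rate tuning. It gives convergence to stationary points of smooth losses [1], and to global minima of linear least squares [3], for every step size on $v$.

We consider the two-layer networks
$$
f(x)=\frac1{\sqrt m}\sum_{k=1}^m c_k\,g_k\,\sigma\!\Big(\frac{v_k^\top x}{\|v_k\|}\Big),\qquad \sigma(s)=\max\{s,0\},\tag{1.1}
$$
with $v_k(0)\sim N(0,\alpha^2I)$. Dukler, Gu and Montúfar [8] split the neural tangent kernel (NTK) into a direction part $V/\alpha^2$ and a length part $G$. For $\alpha\le1$ they prove global convergence driven by $V$, at step size $\eta=O(\alpha^2/\|V^\infty\|)$. At this step size the norms hardly change, and rate tuning plays no role.

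This suggests a question. *If $\alpha$ is small and the step size is not reduced to match, does rate tuning still bring the network to a global minimum?*

The first steps now amplify the residual by a factor of order $\alpha^{-2}$ each, and the features end up far from their initial values. The outcome is governed by
$$
\kappa=\lim_{m\to\infty}\frac{\log m}{\log(1/\alpha^2)} .\tag{1.2}
$$

Our contributions are the following.

- When $\lfloor\kappa\rfloor$ is even, we prove linear convergence to zero loss on general data, at a rate that does not deteriorate as $\alpha\to0$. Almost all active neurons turn through a right angle and then freeze, and convergence is driven by $G$ rather than $V$. To our knowledge, this is the first global convergence theorem for ReLU regression on general data at an unbounded multiple of the NTK stability threshold.
- When $\lfloor\kappa\rfloor$ is odd, we construct data on which the neurons turn twice and gradient descent converges to a spurious local minimum. Trainability is therefore not monotone in the width or in $\alpha$.
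- We show that as $\alpha\to0$, global convergence can require width exponential in the dimension, even for three data points.

The first two results exclude margins just above the integers, which shrink like $1/d$ in dimension $d$.

Section 2 fixes the setting and Section 3 describes the dynamics. Section 4 states the results and sketches their proofs. Sections 5 and 6 cover related work and limitations. Complete proofs are in the Appendix.

## 2. Weight Normalization

**Notation.** The inputs $x_1,\dots,x_n\in\mathbb R^d$ are the rows of $X$, and $y\in\mathbb R^n$ holds the labels. Norms are Euclidean or spectral unless marked. We write $P_w$ for the orthogonal projection onto $w^\perp$, with $P_0=I$.

The active set of a unit vector $u$ is $I(u)=\{i:x_i^\top u\ge0\}$. We call $u$ *dead* if $I(u)=\emptyset$, and *live* otherwise. For $\xi\in\mathbb R^n$ put
$$
b_\xi(u)=\sum_{i\in I(u)}\xi_ix_i,\qquad h_\xi(u)=\xi^\top\sigma(Xu)=b_\xi(u)^\top u,\qquad q_\xi(u)=P_u\,b_\xi(u).
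$$
Thus $q_\xi$ is the spherical gradient of $h_\xi$. Let $\hat q_\xi=q_\xi/\|q_\xi\|$, with $\hat q_\xi=0$ where $q_\xi=0$. In expectations, $u$ is uniform on the sphere, $c$ is a uniform sign, and $\gamma$ has the chi distribution with $d$ degrees of freedom. These three variables are independent.

**Problem setup.** Throughout, $d\ge4$, $0<\|x_i\|\le1$, and no two inputs are parallel. We use the initialization of [8]:
$$
v_k(0)=\alpha\gamma_ku_k(0),\qquad g_k(0)=\gamma_k,
$$
where the $(c_k,\gamma_k,u_k(0))$ are independent copies of $(c,\gamma,u)$. Let $f(s)\in\mathbb R^n$ be the predictions at step $s$, and let $r(s)=f(s)-y$. We run gradient descent on $\frac12\|r\|^2$ in all $v_k$ and $g_k$, with $\sigma'(0)=1$ and a single constant step size
$$0<\eta\le1/n.$$
Unless stated otherwise, the data and $\eta$ are fixed, $m\to\infty$, and $\alpha=\alpha_m\to0$ satisfies (1.2) with $\kappa\in[0,\infty)$.

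**WN updates.** Put $a_k=c_kg_k$, $\rho_k=\|v_k\|$ and $u_k=v_k/\rho_k$. One step of gradient descent reads
$$
a_k^+=a_k-\frac{\eta}{\sqrt m}h_r(u_k),\qquad u_k^+=\frac{u_k-p_k}{\sqrt{1+\|p_k\|^2}},\qquad \rho_k^+=\rho_k\sqrt{1+\|p_k\|^2},\tag{2.1}
$$
where
$$
p_k=\frac{\eta\,a_k}{\sqrt m\,\rho_k^2}\,q_r(u_k)\ \perp\ u_k .\tag{2.2}
$$
Norms never decrease, dead neurons never move, and
$$
\|u_k^+-u_k\|\le\|p_k\|,\qquad \|u_k^+-u_k+p_k\|\le\|p_k\|^2/2.\tag{2.3}
$$
When $\|p_k\|$ is large, $u_k^+$ is close to $-p_k/\|p_k\|$, which is orthogonal to $u_k$. We call such a step a *quarter turn*.

**Position of the gain.** The model in [8] is defined with $g_k$ inside the ReLU, while the gradient formulas and the finite-step analysis there use the form (1.1). The two forms agree while the gains are positive. In our regime gains can change sign, and our theorems concern (1.1). Remark E.1 shows that with the gain inside, the positive result already fails for $n=1$.

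## 3. Evolution Dynamics

Let $V[u]_{ij}=\mathbf 1\{i,j\in I(u)\}\,x_i^\top P_ux_j$. The two parts of the NTK are
$$
\frac{V(s)}{\alpha^2}=\frac1m\sum_k\frac{a_k(s)^2}{\rho_k(s)^2}V[u_k(s)],\qquad G(s)=\frac1m\sum_k\sigma(Xu_k(s))\sigma(Xu_k(s))^\top .
$$
Both $V[u]$ and $G(s)$ have norm at most $n$. By [8, Lemma 4.1], the matrices $V^\infty=\mathbb E\,V[u]$ and $G^\infty=\mathbb E\,\sigma(Xu)\sigma(Xu)^\top$ are positive definite for nonzero, pairwise non-parallel inputs.

Suppose that $\kappa$ is not a positive even integer, and define
$$
N=\lfloor\kappa/2\rfloor,\qquad \tau=\frac{\eta}{\alpha^2},\qquad \varepsilon=\frac{\tau^N}{\sqrt m},\qquad \theta=\tau\varepsilon,\qquad R=\alpha\theta .
$$
Then $\varepsilon\to0$, $\theta\to\infty$, and
$$
R^2=\tau^{2N+1-\kappa+o(1)} .\tag{3.1}
$$

We first describe the dynamics informally. For $N$ steps the neurons barely move, while $r(s)\approx(-\tau V^\infty)^sr(0)$ grows. At step $N$ the vectors $p_k$ have size about $\theta$. The neurons make a quarter turn, and their norms jump to about $R$.

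By (3.1), $R\to\infty$ if $\kappa<2N+1$, and the directions freeze. If $\kappa>2N+1$, then $R\to0$. The residual is now of order $\sqrt m$, so a second quarter turn follows and raises the norms to about $1/R$. The parity of $\lfloor\kappa\rfloor$ thus decides whether there is one turn or two.

To make the first turn precise, note that $r(0)$ converges in law to $r_\infty\sim N(-y,dG^\infty)$. By Skorokhod's theorem we may place all widths on one probability space so that $r(0)\to r_\infty$ almost surely. The vector
$$
\xi=(-V^\infty)^Nr_\infty\tag{3.2}
$$
is a nondegenerate Gaussian. Let $U_\xi=-c\,\hat q_\xi(u)$ if $q_\xi(u)\neq0$, and $U_\xi=u$ otherwise. With $\xi$ held fixed, define
$$
G_\xi=\mathbb E\,\sigma(XU_\xi)\sigma(XU_\xi)^\top,\qquad \bar q_\xi=\mathbb E\,\hat q_\xi(u).
$$

**Proposition 3.1 (First turn).** *The following limits hold in probability. The vector $\tau^{-N}r(N)$ tends to $\xi$. The empirical law of $(a_k(N+1),u_k(N+1))_{k\le m}$ tends weakly to the law of $(c\gamma,U_\xi)$ given $\xi$. Moreover,*
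$$
G(N+1)\to G_\xi,\qquad \frac{r(N+1)}{\sqrt m}\to-\frac{\mathbb E\gamma}{2}\,X\bar q_\xi .
$$

## 4. Main Convergence Theory

Convergence after one turn rests on the positivity of $G_\xi$. For this we add one condition on the data.

**Assumption 1.** The inputs that are exactly orthogonal to some other input form a linearly independent set.

The assumption holds if no two inputs are orthogonal. It also holds if all inputs are linearly independent. It places no restriction on $n$ or on the labels.

**Lemma 4.1.** *Under Assumption 1, $G_\xi$ is positive definite for Lebesgue-almost every $\xi$.*

**Proof sketch.** The usual argument [7, 8] needs neurons on both sides of each hyperplane $x_i^\perp$. After a quarter turn, the directions need not fill the sphere. However, a neuron that initially points at $\pm x_i$ lands on $x_i^\perp$, whichever way it turns. Its neighbors cover an open set around the landing point.

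### One turn: global convergence

**Theorem 4.1.** *Suppose that Assumption 1 holds, and that*
$$
\kappa\in[0,1)\qquad\text{or}\qquad 2N+\frac2{d-2}<\kappa<2N+1\ \text{ for an integer }N\ge1 .
$$
*For every $\delta>0$ there are $\mu,B>0$, depending only on the data, $N$ and $\delta$, such that for all large $m$, with probability at least $1-\delta$:*

1. *For all $s\ge N+1$, we have $\lambda_{\min}(G(s))\ge\mu/2$ and $\|V(s)/\alpha^2\|\le\delta$.*
2. *The parameters converge, and for all $s\ge N+1$,*
$$
\|f(s)-y\|\le B\sqrt m\,\Big(1-\frac{\eta\mu}2\Big)^{s-N-1}.
$$

Any fixed accuracy is reached in $O(\log m)$ steps. The case $\kappa=0$ allows $\alpha$ to tend to zero arbitrarily fast. Part 1 shows that the $V$-dominated regime of [8] turns into a $G$-dominated one, with a different kernel, when the step size is left untuned.

### Two turns: spurious minima

**Theorem 4.2.** *For every $d\ge5$ and $\delta>0$ there are ten unit inputs in $\mathbb R^d$, no two of them parallel or orthogonal, and labels $y$ with the following property. Whenever*
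$$
\lfloor\kappa\rfloor\ \text{is odd}\qquad\text{and}\qquad\kappa-\lfloor\kappa\rfloor>2\kappa/d,
$$
*for all large $m$, with probability at least $1-\delta$, the parameters converge to a local minimum with loss at least $1$.*

The dataset does not depend on $\kappa$ or $\eta$, and Theorem 4.1 applies to it. If $\kappa>2$, then $2\kappa/d>2/(d-2)$. The two theorems therefore combine as follows.

**Corollary 4.3 (Parity law).** *Suppose that $\kappa-\lfloor\kappa\rfloor>2\kappa/d$. Then the loss converges to zero with probability tending to one, on every dataset in $\mathbb R^d$ satisfying Assumption 1, if and only if $\lfloor\kappa\rfloor$ is even.*

Take $d=50$, the smallest dimension assumed in [8]. Theorem 4.2 gives a failure window for each of $\lfloor\kappa\rfloor=1,3,\dots,23$, and each lies between two success windows. For example, when $\alpha$ is small, widths $\alpha^{-1},\alpha^{-5},\alpha^{-9}$ fit the dataset, while widths $\alpha^{-3},\alpha^{-7},\alpha^{-11}$ do not.

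### The required width

Theorem 4.1 is asymptotic in $m$. No width polynomial in $d$ suffices uniformly over small $\alpha$.

**Proposition 4.4.** *For every $\delta>0$ there are an integer $m_0$ and three labeled unit inputs in a plane with the following property. Embed the plane in $\mathbb R^d$, and let $m_0\le m\le\delta\,2^{d/2}/6$. With probability at least $1-\delta$ over $(c_k,\gamma_k,u_k(0))_{k\le m}$, for all sufficiently small $\alpha$, the loss converges to that of the best linear predictor, which is positive.*

**Proof sketch of the main results.**

(I) We follow the unstable linear phase with an explicit error bound, which identifies the first turn.

(II) A deterministic lemma shows that once the norms are large, the directions stay almost fixed and the gains solve a least squares problem.

(III) For Theorem 4.1, some neurons escape the growth of the norm, because their gradient or their initial norm is tiny. A leave-one-out argument shows that they contribute little to the NTK. Lemma 4.1 then gives convergence.

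(IV) For Theorem 4.2, we design data on which the first turn sends every neuron into a band around an equator. The second turn sends every neuron into one of two polar caps. On these caps all features obey one linear relation, which the labels violate.

## 5. Related Work

**Normalization methods theory.** The closest work is [8], from which we take the initialization and the kernel decomposition. The stabilizing effect of norm growth was observed by Salimans and Kingma [14] and developed in [16]. Arora, Li and Lyu [1] prove convergence to stationarity for every step size on the scale-invariant parameters. They assume smoothness and leave ReLU open.

Cai, Li and Shen [3] prove convergence for batch-normalized least squares at every step size on the weights. When the gain has step size one, the limit is a global minimum for almost every initialization. They also show that a very large step size produces an effective step size of the order of its inverse. Mehmeti-Göpel and Wand [13] study a similar overshoot in a model with constant gradient magnitudes. The overshoot itself is therefore known. Our results determine what it does to the features, and Theorem 4.2 shows that the global guarantee of [3] has no general analogue for ReLU networks. Other guarantees for WN concern linear models [17] or smooth activations [5].

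**Over-parametrized networks and large steps.** The induction in Lemma C.1 and the kink argument in Lemma 4.1 follow Du et al. [7]. Growth of the residual to order $\sqrt m$, followed by a change of kernel, is the catapult mechanism of Lewkowycz et al. [11]. It was analyzed for linear and quadratic networks at bounded multiples of the stability threshold [11, 12]. Guarantees for two-layer networks at arbitrarily large steps are available for classification losses with smooth activations [4, 9].

Ba et al. [2] and Damian, Lee and Soltanolkotabi [6] study algorithms that take one large step on the first layer and then train only the second. In Theorem 4.1 this schedule arises from a constant step size. Sohl-Dickstein [15] observed intricate boundaries of trainability numerically. We know of no earlier result relating trainability to the parity of $\lfloor\kappa\rfloor$.

## 6. Discussion

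In both regimes, rate tuning stabilizes training and the parameters converge. Whether the limit fits the data depends on the number of quarter turns made along the way. One turn preserves the linear independence of the features, and two turns can destroy it.

The results have limits. We do not treat the excluded margins, or the case $\kappa=\infty$, which includes fixed $\alpha$. In dimension $d$, Theorem 4.2 covers only $\kappa<d/2$. It uses structured inputs and large labels, independent of $m$, and it does not say that failure is typical. Odd integer values of $\kappa$ seem the hardest to analyze, since the first turn can then leave the norms of order one and the features need not freeze.

# Appendix

Appendix A treats the linear phase and the first turn. Appendix B proves Lemma 4.1. Appendices C and D prove the two theorems, and Appendix E proves Proposition 4.4. Positive constants $C$ and $c_0$ may change from line to line. They never depend on $m$, $\alpha$ or $k$.

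We use the extended continuous mapping theorem [10, Chapter 4] in the following form. Suppose that $\nu_m\to\nu$ weakly, and that for $\nu$-almost every $w$ we have $\Phi_m(w_m)\to\Phi(w)$ whenever $w_m\to w$. Then the image of $\nu_m$ under $\Phi_m$ tends weakly to the image of $\nu$ under $\Phi$. For limits in probability, we apply this along almost surely convergent subsequences.

## A. Weight Normalization Dynamics Proofs

Put $\bar r(s)=\tau^{-s}r(s)$ and $\theta_s=\tau^{s+1}/\sqrt m$. Then $\theta_N=\theta$, and $\theta_s\le\varepsilon$ for $s<N$. Equation (2.2) becomes
$$
p_k(s)=\theta_s\,\frac{\alpha^2a_k(s)}{\rho_k(s)^2}\,q_{\bar r(s)}(u_k(s)).\tag{A.1}
$$
For large $m$, both $1/\tau$ and $1/\sqrt m$ are at most $\varepsilon$. We also use that $\mathbb E\gamma^{-\ell}<\infty$ for $\ell<d$.

**Lemma A.1 (Linear phase).** *For every $\delta>0$ there is $C$ such that, for large $m$, with probability at least $1-\delta$:*

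*(a) $\|\bar r(s)\|\le C$ and $\|\bar r(s)-(-V^\infty)^sr(0)\|\le C\varepsilon$ for $s\le N$;*

*(b) $|a_k(s)-a_k(0)|\le C\varepsilon$ for all $k$ and $s\le N+1$;*

*(c) $\|u_k(s)-u_k(0)\|+|\rho_k(s)/(\alpha\gamma_k)-1|\le C\varepsilon/\gamma_k$ for $s\le N$ and all $k$ with $\gamma_k\ge\varepsilon$.*

**Proof.** We prove (a) by induction, discarding an event of probability at most $\delta/(N+1)$ at each stage. The case $s=0$ holds because $\mathbb E\|r(0)\|^2$ is bounded.

Suppose that (a) holds up to time $s\le N$. By (2.1), each step so far changes $a_k$ by at most $C\tau^s/\sqrt m\le C\varepsilon$. So (b) holds up to time $s+1$.

Now let $s<N$. Since $\rho_k\ge\alpha\gamma_k$, equation (A.1) gives
$$
\|p_k(j)\|\le C\theta_j\,\frac{\gamma_k+\varepsilon}{\gamma_k^2}\qquad(j\le s).\tag{A.2}
$$
For $\gamma_k\ge\varepsilon$ this is at most $C\varepsilon/\gamma_k$. By (2.1) and (2.3), part (c) holds up to time $s+1$.

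The update of the gains changes the residual by at most $\eta n\|r(s)\|$. Dividing the update of the residual by $\tau^{s+1}=\sqrt m\,\theta_s$, we get
$$
\bar r(s+1)=\frac1m\sum_kY_k+O(1/\tau),\qquad Y_k=\frac{a_k(s)}{\theta_s}\big[\sigma(Xu_k(s+1))-\sigma(Xu_k(s))\big].
$$
By (A.2), every $k$ satisfies $\|Y_k\|\le C(1+\varepsilon^2/\gamma_k^2)$.

Call $k$ *regular* if $\min_i|\gamma_kx_i^\top u_k(0)|>C\varepsilon$, where $C\ge1$ is the constant in (c). A regular neuron has $\gamma_k\ge\varepsilon$ and keeps its active set up to time $s+1$. For such a neuron, (2.3), (A.1), (b) and (c) give
$$
Y_k=-\frac{\alpha^2a_k(s)^2}{\rho_k(s)^2}V[u_k(s)]\,\bar r(s)+O(\varepsilon/\gamma_k)=-V[u_k(0)]\,\bar r(s)+O(\varepsilon/\gamma_k).
$$
Hence, for every $k$,
$$
\big\|Y_k+V[u_k(0)]\,\bar r(s)\big\|\le C\Big(\frac{\varepsilon}{\gamma_k}+\frac{\varepsilon^2}{\gamma_k^2}+\mathbf 1\{k\text{ is not regular}\}\Big).
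$$
The right side depends only on the initialization of neuron $k$. Its mean is $O(\varepsilon)$, because $\gamma_kx_i^\top u_k(0)\sim N(0,\|x_i\|^2)$. Also $\mathbb E\|\frac1m\sum_kV[u_k(0)]-V^\infty\|=O(m^{-1/2})$. By Markov's inequality, $\|\bar r(s+1)+V^\infty\bar r(s)\|\le C\varepsilon$ outside an event of the allowed probability. This proves (a) at time $s+1$. ∎

**Proof of Proposition 3.1.** Lemma A.1(a) gives $\bar r(N)\to\xi$. By (b), (c) and the law of large numbers, the empirical law of $(a_k(N),\rho_k(N)/\alpha,u_k(N))$ tends to the law of $(c\gamma,\gamma,u)$.

Step $N$ sends a point $(a,\tilde\rho,u)$ to the direction $(u-p)/\sqrt{1+\|p\|^2}$, where $p=\theta a\tilde\rho^{-2}q_{\bar r(N)}(u)$. Since $\xi$ has a density, almost surely
$$
\sum_{i\in I}\xi_ix_i\ne0\quad\text{for every nonempty }I.\tag{A.3}
$$
So almost every $u$ lies on no hyperplane $x_i^\perp$ and is either dead or has $q_\xi(u)\ne0$. At such points, with $a\neq0$ and $\tilde\rho>0$, the maps converge to $U_\xi$ with $c=\operatorname{sign}a$, in the sense required by the mapping theorem. Here we use $\theta\to\infty$. Together with (b), this gives the limit of the empirical law, and hence of $G(N+1)$.

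We have $\frac1m\sum_ka_k(N+1)^2\to d$, which gives uniform integrability. Therefore
$$
\frac{r(N+1)}{\sqrt m}\to\mathbb E\big[c\gamma\,\sigma(XU_\xi)\big]=\frac{\mathbb E\gamma}2\,\mathbb E\big[\sigma(-X\hat q_\xi(u))-\sigma(X\hat q_\xi(u))\big]=-\frac{\mathbb E\gamma}2X\bar q_\xi .\qquad∎
$$

## B. The Kernel After One Turn

For $b\ne0$ let $Q_b(u)=P_ub/\|P_ub\|$.

**Lemma B.1.** *The map $Q_b$ is a local diffeomorphism of the sphere at every $u$ that is neither parallel nor orthogonal to $b$. In particular, it maps absolutely continuous measures to absolutely continuous measures.*

**Proof.** Let $\|b\|=1$, and write $u=b\cos\phi+w\sin\phi$ with $w\perp b$ a unit vector and $0<\phi<\pi$. Then $Q_b(u)=b\sin\phi-w\cos\phi$. In these coordinates $Q_b$ is $(\phi,w)\mapsto(\pi/2-\phi,-w)$ for $\phi<\pi/2$, and $(\phi,w)\mapsto(\phi-\pi/2,w)$ for $\phi>\pi/2$. ∎

**Proof of Lemma 4.1.** Assume (A.3), and let $z^\top G_\xi z=0$. Both signs $c$ occur, so $h_z(\pm\hat q_\xi(u))=0$ for almost every live $u$.

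We have $h_z(w)-h_z(-w)=z^\top Xw$ for all $w$. By Lemma B.1, applied to each active set, the law of $\hat q_\xi(u)$ for live $u$ is absolutely continuous. Thus $z^\top Xw$ vanishes on a set of positive measure, and $X^\top z=0$. This settles the case $n=1$.

Let $n\ge2$, and suppose that $x_i$ is orthogonal to no other input. Choose the sign in $u^*=\pm x_i/\|x_i\|$ so that $I(u^*)$ contains some $j\ne i$. The point $u^*$ lies on no hyperplane $x_l^\perp$, so $b_\xi$ equals a constant $b$ near $u^*$. The input $x_j$ is neither parallel nor orthogonal to $x_i$. For almost every $\xi$, the same is then true of $b$. The exceptional set does not depend on $z$.

By Lemma B.1 and continuity, $h_z$ vanishes on an open neighborhood of $Q_b(u^*)$. This point lies on $x_i^\perp$. The neighborhood therefore contains a point of $x_i^\perp$ that lies on no other hyperplane. The gradient of the homogeneous function $h_z$ jumps by $z_ix_i$ there, so $z_i=0$.

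Hence $z$ is supported on inputs that have an orthogonal partner. These are linearly independent and $X^\top z=0$, so $z=0$. ∎

## C. Convergence Proof for One Turn

For a time $s_0$, define $S_k=(1+a_k(s_0)^2)/\rho_k(s_0)^2$ if $u_k(s_0)$ is live, and $S_k=0$ otherwise. Let $\bar S=\frac1m\sum_kS_k$.

**Lemma C.1 (Freezing).** *Given $B,\mu,\beta>0$, there are $S_*,C>0$, depending only on these and on $n$, with the following property. Let $z\in\mathbb R^n$, and suppose that $\|r(s_0)\|\le B\sqrt m$ and $G(s_0)\succeq\mu P_z$. Suppose also that one of the following holds:*

*(i) $z=0$ and $\bar S\le S_*$;*

*(ii) $\max_kS_k\le S_*$, and $b_z(u)=0$ for every $u$ within distance $\beta$ of a live $u_k(s_0)$.*

*Then the parameters converge, and for all $s\ge s_0$,*
$$
\|P_zr(s+1)\|\le\Big(1-\frac{\eta\mu}2\Big)\|P_zr(s)\|,\qquad G(s)\succeq\frac{3\mu}4P_z,\qquad\Big\|\frac{V(s)}{\alpha^2}\Big\|\le C\bar S .
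$$
*In case (ii), every $u_k(s)$ stays within $\beta$ of $u_k(s_0)$, and $f(s)\to P_zy$.*

**Proof.** We use induction on $s$. Suppose that for $s_0\le j<s$ the contraction holds and, in case (ii), that $\|u_k(j)-u_k(s_0)\|\le\beta$. At these times $b_z(u_k(j))=0$, so $r(j)$ may be replaced by $P_zr(j)$ in (2.1) and (2.2).

Put $L=2B\sqrt n/\mu$. Summing a geometric series gives $\eta\sqrt{n/m}\sum_{j=s_0}^{s}\|P_zr(j)\|\le L$. Therefore
$$
|a_k(j)|\le|a_k(s_0)|+L\quad(s_0\le j\le s),\qquad\sum_{j=s_0}^{s-1}\|p_k(j)\|\le CS_k .\tag{C.1}
$$
In case (ii), if $S_*$ is small, this keeps $u_k(s)$ within $\beta$ of $u_k(s_0)$. So in both cases the replacement is valid at time $s$, we have $G(s)z=0$, and the first bound in (C.1) extends to $j=s+1$.

By (C.1), both $\|G(s)-G(s_0)\|$ and $\|V(s)/\alpha^2\|$ are at most $C\bar S$. For small $S_*$ we get $G(s)\succeq\frac{3\mu}4P_z$. Next,
$$
r(s+1)=(I-\eta G(s))\,r(s)+\frac1{\sqrt m}\sum_ka_k(s+1)\big[\sigma(Xu_k(s+1))-\sigma(Xu_k(s))\big].
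$$
By (2.2), (2.3) and (C.1), the last term has norm at most $C\eta\bar S\,\|P_zr(s)\|$. Since $\eta\|G(s)\|\le1$, the contraction factor on $z^\perp$ is at most $1-\frac34\eta\mu+C\eta\bar S$. For small $S_*$ this is at most $1-\eta\mu/2$, which closes the induction.

The increments of $a_k$ and the norms $\|p_k(s)\|$ are summable, so the parameters converge. Finally, $z^\top f(s)=0$ and $P_zr(s)\to0$, so $f(s)\to P_zy$. ∎

**Lemma C.2 (Growth of the norms).** *For $\kappa$ as in Theorem 4.1 and $s_0=N+1$, we have $\bar S\to0$ in probability.*

**Proof.** Fix $\delta>0$. By Lemma A.1 and (A.3), for large $m$ there is an event of probability at least $1-\delta$ on which Lemma A.1 holds and
$$
\Big\|\sum_{i\in I}\bar r_i(N)x_i\Big\|\ge c_0\quad\text{for every nonempty }I.
$$
All pathwise bounds below are on this event. In particular, $1+a_k(N+1)^2\le C(1+\gamma_k^2)$.

Remove neuron $k$ from the initial residual by setting
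$$
\xi^{(k)}=(-V^\infty)^N\big(r(0)-m^{-1/2}c_k\gamma_k\,\sigma(Xu_k(0))\big).
$$
This vector is independent of neuron $k$, and $\|\bar r(N)-\xi^{(k)}\|\le C\varepsilon(1+\gamma_k)$. Let $D_k\le1$ be the distance from $u_k(0)$ to the union, over nonempty $I$, of the subspaces $\mathbb R\sum_{i\in I}\xi_i^{(k)}x_i$. By independence,
$$
\mathbb P(D_k\le t\mid\gamma_k)\le Ct^{d-1}\qquad(t>0).\tag{C.2}
$$
Write $\Gamma_k=\gamma_k+1/\gamma_k$. If $\gamma_k\ge\varepsilon$ and $u_k(N)$ is live, we replace $u_k(N)$ by $u_k(0)$ in the projection and $\bar r(N)$ by $\xi^{(k)}$, keeping the active set $I(u_k(N))$. This gives
$$
\|q_{\bar r(N)}(u_k(N))\|\ge c_0D_k-C\varepsilon\Gamma_k .\tag{C.3}
$$
Call $k$ *typical* if $D_k\ge K\varepsilon\Gamma_k$, where $K$ is a large constant.

*Typical neurons.* These have $\gamma_k\ge K\varepsilon$. So $|a_k(N)|\ge\gamma_k/2$ and $\rho_k(N)\le2\alpha\gamma_k$. If $u_k(N)$ is dead, then $S_k=0$. Otherwise (A.1) and (C.3) give
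$$
\rho_k(N+1)\ge\rho_k(N)\|p_k(N)\|\ge c_0RD_k .
$$
The typical neurons therefore contribute at most
$$
\frac{C}{R^2}\cdot\frac1m\sum_k\frac{1+\gamma_k^2}{D_k^2}
$$
to $\bar S$. The average has bounded mean, by (C.2) and $d\ge4$. Since $\kappa<2N+1$, we have $R\to\infty$, and this contribution tends to zero in probability.

*Other neurons, $N=0$.* Here $\varepsilon=m^{-1/2}$. By (C.2), the probability that some neuron is not typical is at most $Cm\varepsilon^{d-1}\,\mathbb E\Gamma_1^{d-1}=O(m^{(3-d)/2})$. This tends to zero.

*Other neurons, $N\ge1$.* We use only $\rho_k\ge\alpha\gamma_k$, which gives $S_k\le C\tau(1+\gamma_k^{-2})$. By the hypothesis on $\kappa$, there is $0<\ell<d-2$ with $\ell(\kappa-2N)>2$. The bound (C.2) remains true with exponent $\ell$. So these neurons contribute at most a random variable of mean
$$
C\tau\varepsilon^{\ell}\,\mathbb E\big[(1+\gamma_1^{-2})\Gamma_1^{\ell}\big]=\tau^{1-\ell(\kappa-2N)/2+o(1)}\to0 .
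$$
The expectation is finite because $\ell+2<d$. As $\delta$ was arbitrary, the lemma follows. ∎

**Proof of Theorem 4.1.** By Lemma 4.1 there is $\mu>0$ with $\mathbb P(G_\xi\succeq2\mu I)\ge1-\delta/2$. Let $B=1+\sqrt n\,\mathbb E\gamma$. By Proposition 3.1 and Lemma C.2, for large $m$, with probability at least $1-\delta$,
$$
G(N+1)\succeq\mu I,\qquad\|r(N+1)\|\le B\sqrt m,\qquad\bar S\le\min\{S_*,\delta/C\}.
$$
Here $S_*$ and $C$ are the constants of Lemma C.1. Case (i) of that lemma gives both claims. ∎

## D. Failure After Two Turns

### D.1 The inputs

Fix a plane $\Pi\subset\mathbb R^d$ and a unit vector $e\perp\Pi$. Let $w_\phi\in\Pi$ be the unit vector at angle $\phi$, in degrees, and let $u_\Pi$ be the projection of $u$ onto $\Pi$. The six *equatorial* inputs are
$$
(x_1,x_2,x_3)=(w_0,w_{120},w_{240}),\qquad(x_4,x_5,x_6)=(w_{20},w_{140},w_{260}).
$$
For $0\le t<1/8$, the four *polar* inputs $x_7,\dots,x_{10}$ are the normalizations of
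$$
e+tw_0,\qquad e+2tw_0,\qquad e+4tw_0,\qquad-(e+3tw_0).
$$
We write $X_t$ and $V_t$ for the corresponding $X$ and $V^\infty$. For $t>0$, no two inputs are parallel or orthogonal. The value $t=0$ serves only as a limit.

A positive combination of $x_8,x_9,x_{10}$ vanishes, so every $u$ activates at least one polar input. If $e^\top u\ge1/2$, the active polar inputs are $x_7,x_8,x_9$. If $e^\top u\le-1/2$, only $x_{10}$ is active. The vector
$$
z=\big(0,0,0,0,0,0,\ 2\sqrt{1+t^2},\ -3\sqrt{1+4t^2},\ \sqrt{1+16t^2},\ 0\big)
$$
satisfies $X_t^\top z=0$. Consequently,
$$
b_z(u)=0\qquad\text{whenever }|e^\top u|\ge1/2 .\tag{D.1}
$$

Let $\chi=(1,1,1,-1,-1,-1,0,0,0,0)$. The equatorial inputs cut $\Pi$ into twelve open sectors. Two of them are listed below. The others, and their values of $b_\chi$, are obtained by rotating through multiples of $60^\circ$.

| Angle of $u_\Pi$ | Bisector | $b_\chi(u)$ |
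|---|---|---|
| $(-10^\circ,30^\circ)$ | $w_{10}$ | $w_0-w_{20}=2\sin10^\circ\,w_{280}$ |
| $(30^\circ,50^\circ)$ | $w_{40}$ | $w_{60}-w_{20}=2\sin20^\circ\,w_{130}$ |

On a boundary ray, $b_\chi$ takes the value of an adjacent sector. In each sector $b_\chi$ is orthogonal to the bisector. So for $u_\Pi\neq0$,
$$
\|b_\chi(u)\|\ge2\sin10^\circ,\qquad|u^\top b_\chi(u)|\le\sin20^\circ\,\|b_\chi(u)\|\,\|u_\Pi\| .\tag{D.2}
$$
The twelve values of $b_\chi$ point along the twelve bisectors. For each sector $\Sigma$, define the open regions
$$
\mathcal R_{\Sigma,\pm}=\{u:\ u_\Pi\in\Sigma,\ \pm e^\top u>1/2\}.
$$

### D.2 Trapping residuals

Given $t$, call $\xi\in\mathbb R^{10}$ *trapping* if the following hold for some $c_0>0$.

- **(T1)** For all $\zeta$ near $\xi$ and all $u$ with $u_\Pi\ne0$, we have $\|q_\zeta(u)\|\ge c_0$ and $|e^\top\hat q_\zeta(u)|\le0.4$.
- **(T2)** For all $\zeta$ near $X_t\bar q_\xi$ and all $u$ with $|e^\top u|\le1/2$, we have $\|q_\zeta(u)\|\ge c_0$ and $|e^\top\hat q_\zeta(u)|\ge0.59$.
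- **(T3)** The direction $W_\xi=c\,\hat q_{X_t\bar q_\xi}(U_\xi)$ lies in each of the 24 regions $\mathcal R_{\Sigma,\pm}$ with positive probability.

Nonzero multiples of a trapping vector are trapping. For negative multiples, note that negating $\xi$ has the same effect on $W_\xi$ as negating $c$.

**Lemma D.1.** *Let $\psi\in\mathbb R^{10}$ have equal first six coordinates, with $\|\psi\|_1<1/20$ and $X_0^\top\psi\ne0$. Put $\xi^0=\chi+\psi$. Then $\xi$ is trapping for all $(t,\xi)$ sufficiently close to $(0,\xi^0)$.*

**Proof.** *(T1).* Suppose that $\|\zeta-\chi\|_1<1/20$ and $u_\Pi\neq0$, and write $b=b_\chi(u)$. Then $\|b_\zeta(u)-b\|<1/20\le0.144\|b\|$. By (D.2),
$$
\|P_ub\|\ge\cos20^\circ\|b\|,\qquad|e^\top P_ub|=|e^\top u|\,|u^\top b|\le\tfrac12\sin20^\circ\|b\|.
$$
Hence $\|q_\zeta(u)\|\ge0.795\|b\|$ and $|e^\top q_\zeta(u)|\le0.316\|b\|$. This gives (T1) for every $t$.

*The mean direction.* Let $t=0$ and $\xi=\xi^0$. Consider the orthogonal map that rotates $\Pi$ by $120^\circ$, fixes $e$, and negates the remaining directions. It preserves $h_{\xi^0}$, and its fixed space is $\mathbb Re$. Thus $\bar q_{\xi^0}=\lambda e$ for some $\lambda$. We claim that $\lambda\neq0$.

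Each equatorial triple sums to zero. So $X_0^\top\xi^0=\omega e$, where $\omega=\psi_7+\psi_8+\psi_9-\psi_{10}\ne0$. Write $q_\pm=q_{\xi^0}(\pm u)$. For almost every $u$ we have $q_++q_-=\omega P_ue$, and therefore
$$
\omega\,e^\top(\hat q_++\hat q_-)=(q_++q_-)^\top(\hat q_++\hat q_-)=(\|q_+\|+\|q_-\|)(1+\hat q_+^\top\hat q_-)\ge0 .
$$
Equality forces $q_+$ to be parallel to $P_ue$. When $|e^\top u|\le1/2$, this would give $|e^\top\hat q_+|\ge\sqrt3/2$, contradicting (T1). Taking expectations shows that $\omega\lambda>0$.

*(T2).* Let $\psi^0=X_0e=(0,\dots,0,1,1,1,-1)$. By dominated convergence, $X_t\bar q_\xi\to\lambda\psi^0$ as $(t,\xi)\to(0,\xi^0)$. Let $\nu(u)\ge1$ be the number of active polar inputs. As $(t,\zeta)\to(0,\lambda\psi^0)$,
$$
\sup_u\|b_\zeta(u)/\lambda-\nu(u)e\|\to0.\tag{D.3}
$$
Suppose that this supremum is at most $0.1$ and that $|e^\top u|\le1/2$. Then $e^\top P_ue\ge3/4$, so
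$$
|e^\top q_\zeta(u)|\ge0.65\,\nu(u)|\lambda|,\qquad\|q_\zeta(u)\|\le1.1\,\nu(u)|\lambda| .
$$
This gives (T2).

*(T3).* By (D.3), as $(t,\xi)\to(0,\xi^0)$, the direction $W_\xi$ converges almost surely to
$$
W=c\operatorname{sign}(\lambda)\,Q_e(U),
$$
where $U=U_{\xi^0}$ is taken at $t=0$. By (T1), $|e^\top W|>1/2$. The regions are open, so by Fatou's lemma it suffices to prove (T3) for $W$.

At $t=0$, the $e$-component of $b_{\xi^0}(u)$ is $\psi_7+\psi_8+\psi_9$ when $e^\top u>0$, and $-\psi_{10}$ when $e^\top u<0$. Since $\omega\ne0$, it is nonzero on at least one of these hemispheres. Intersect that hemisphere with $\{u_\Pi\in\Sigma\}$. On the resulting open set, $b_{\xi^0}$ is a constant $b$.

Because $d\ge4$, this set contains points arbitrarily close to a unit vector orthogonal to both $e$ and $\Pi$. At such points $U$ is arbitrarily close to $\pm b/\|b\|$. The $\Pi$-component of $P_Ue$ is then arbitrarily close to $-(e^\top b)\,b_\Pi/\|b\|^2$.

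Since $0.144<\sin10^\circ$, the vector $b_\Pi$ makes an angle below $10^\circ$ with the value of $b_\chi$ on $\Sigma$. So it lies in the sector bisected by that value. As $\Sigma$ varies, all twelve sectors occur. The family of sectors is symmetric under negation, so the two signs $c$ give all 24 regions. ∎

**Lemma D.2.** *If $t>0$ and $\xi$ is trapping, then $\mathbb E\,\sigma(X_tW_\xi)\sigma(X_tW_\xi)^\top$ has null space $\mathbb Rz$.*

**Proof.** By (T1), (T2) and (D.1), the null space contains $z$. By Lemma B.1, both $U_\xi$ and $W_\xi$ have absolutely continuous laws.

Let $z'$ be a null vector. The active set is constant on each region $\mathcal R_{\Sigma,\pm}$. By (T3), the linear function $h_{z'}$ vanishes on a subset of positive measure of each region. So $b_{z'}=0$ on all 24 regions. Comparing adjacent sectors gives $z'_1=\dots=z'_6=0$. A southern region then gives $z'_{10}=0$. A northern region gives $z_7'x_7+z_8'x_8+z_9'x_9=0$, so $z'\in\mathbb Rz$. ∎

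### D.3 The labels

At $t=0$, the rotation of $\Pi$ by $120^\circ$ and the reflection $\phi\mapsto20^\circ-\phi$ permute the equatorial inputs and fix the polar ones. The corresponding permutation matrices commute with $V_0$. This has two consequences.

- The vectors fixed by the rotation and negated by the reflection are the multiples of $\chi$. So $V_0\chi=\lambda_\chi\chi$, where $\lambda_\chi=\mathbb E\|q_\chi(u)\|^2/6>0$.
- The vectors fixed by both are those with equal first six coordinates. So every $V_0^N\psi^0$ has this form.

We have $V_0\succeq0$ and $(\psi^0)^\top V_0\psi^0=\mathbb E\|q_{\psi^0}(u)\|^2>0$. Hence $e^\top X_0^\top V_0^N\psi^0=(\psi^0)^\top V_0^N\psi^0>0$ for every $N\ge0$.

Let $y^0=\chi+\beta_0\psi^0$. For sufficiently small $\beta_0>0$, Lemma D.1 applies to each of the finitely many vectors
$$
\lambda_\chi^{-N}V_0^Ny^0=\chi+\beta_0\lambda_\chi^{-N}V_0^N\psi^0,\qquad0\le N\le d .
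$$
By dominated convergence, $V_t\to V_0$ as $t\to0$. We can therefore fix $t>0$ such that all the vectors $V_t^Ny^0$, $N\le d$, lie in the interior $\mathcal T$ of the set of trapping vectors.

Take $y=My^0$. The vector (3.2) is $\xi=(-V_t)^N(Z-My^0)$, where $Z\sim N(0,dG^\infty)$. The set $\mathcal T$ is open and invariant under nonzero scalars. So for large $M$,
$$
\mathbb P(\xi\in\mathcal T)\ge1-\delta/2\qquad\text{for all }N\le d.\tag{D.4}
$$
The strict triangle inequality gives $z^\top y^0=\beta_0(z_7+z_8+z_9)>0$. We enlarge $M$ so that $(z^\top y)^2\ge2\|z\|^2$. This completes the construction of the dataset.

### D.4 The trajectory

**Lemma D.3.** *Almost surely, $u_k(N)_\Pi\ne0$ for all $k$.*

**Proof.** Fix the signs $c_k$, and prescribe an active set for each neuron at each time $s<N$. Run (2.1) with these sets in place of the true ones, both in the predictions and in the gradients. Then $u_k(N)$ is a real-analytic function of the initial weights on the connected set $(\mathbb R^d\setminus\{0\})^m$.

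Vary $u_k(0)$ while keeping the rest of the initialization fixed. Since $u_k(s+1)^\top u_k(s)>0$ at every step, the map $u_k(0)\mapsto u_k(N)$ is homotopic to the identity of the sphere. It is therefore onto. So $u_k(N)_\Pi$ is not identically zero, and it vanishes only on a null set. There are finitely many prescriptions, and the true trajectory follows one of them. ∎

**Proof of Theorem 4.2.** Write $\kappa=2N+1+\Delta$, where $2\kappa/d<\Delta<1$. Then $N\le d$, and
$$
R=\tau^{-\Delta/2+o(1)},\qquad\theta=\tau^{(1-\Delta)/2+o(1)},\qquad\varepsilon=o(R).
$$
With probability tending to one, all $\gamma_k$ lie in $[m^{-1/d}/\log m,\ \log m]$. Also $m^{-1/d}=\tau^{-\kappa/d+o(1)}$ and $\kappa/d<\Delta/2$. Hence, in probability,
$$
\max_kR/\gamma_k\to0,\qquad\max_k\gamma_k/\theta\to0.\tag{D.5}
$$
By Lemma A.1, the ratios $a_k(N)/a_k(0)$, $a_k(N+1)/a_k(0)$ and $\rho_k(N)/(\alpha\gamma_k)$ tend to one in probability, uniformly in $k$.

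By (D.4), it suffices to show that the probability that $\xi\in\mathcal T$ and the conclusion fails tends to zero. From any subsequence, pass to a further one along which the limits above and those of Proposition 3.1 hold almost surely. Fix an outcome with $\xi\in\mathcal T$. The implied constants below may depend on this outcome, but not on $k$ or $m$.

*First turn.* By (A.1), (T1) and Lemma D.3, we have $\|p_k(N)\|\asymp\theta/\gamma_k\to\infty$ uniformly in $k$. So for every $k$,
$$
\rho_k(N+1)\asymp R,\qquad|e^\top u_k(N+1)|\le0.4+o(1).
$$

*Second turn.* By Proposition 3.1, $\zeta=r(N+1)/\sqrt m$ tends to a negative multiple of $X_t\bar q_\xi$. By (2.2) and (T2), we have $\|p_k(N+1)\|\asymp\gamma_k/R^2\to\infty$ uniformly in $k$. So for every $k$,
$$
u_k(N+2)=-c_k\,\hat q_\zeta(u_k(N+1))+o(1),\qquad|e^\top u_k(N+2)|\ge0.59-o(1),\qquad\rho_k(N+2)\asymp\gamma_k/R .
$$

*Freezing.* Take $s_0=N+2$. By (2.1), $|a_k(s_0)|\le\gamma_k+C$. Hence $\|r(s_0)\|=O(\sqrt m)$, and (D.5) gives
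$$
\max_kS_k\le CR^2\max_k(1+\gamma_k^{-2})\to0 .
$$
The law of $U_\xi$ gives no mass to the hyperplanes $x_i^\perp$. By the mapping theorem, the empirical law of the $u_k(s_0)$ tends to the law of $W_\xi$. By (D.1), $G(s_0)z=0$ for large $m$. Lemma D.2 then gives $G(s_0)\succeq\mu P_z$ for some $\mu>0$ and all large $m$.

Lemma C.1(ii) now applies with $\beta=0.05$. The parameters converge, $f(s)\to P_zy$, and every limiting direction satisfies $|e^\top u_k|>1/2$. The limiting loss is $(z^\top y)^2/(2\|z\|^2)\ge1$.

By (D.1), all nearby parameters also give predictions in $z^\perp$. Their loss is therefore at least as large, and the limit is a local minimum. ∎

## E. The Required Width and the Position of the Gain

**Proof of Proposition 4.4.** Take the inputs $w_{-30},w_0,w_{30}\in\Pi$ and the labels $y=-M(1,1,1)$. Let $z=(1,-\sqrt3,1)$. The column space of $X$ is $z^\perp$, and $z^\top y\ne0$. Each of the following events fails with probability at most $\delta/3$.

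1. All $r_i(0)$ are positive. This holds for large $M$, since $f_i(0)$ has mean zero and variance $1/2$.
2. Every neuron has $\|u_k(0)_\Pi\|^2<1/2$. This follows from $\mathbb P(\|u_\Pi\|^2\ge1/2)=2^{1-d/2}$ and the upper bound on $m$.
3. At least two neurons have $c_k=-1$ and active set $\{1\}$. This holds for $m\ge m_0(\delta)$, since each neuron qualifies with probability $1/24$.

Work on the intersection of these events. Since $x_i^\top x_j\ge1/2$, every live $u=u_k(0)$ satisfies
$$
x_i^\top q_{r(0)}(u)=\sum_{j\in I(u)}r_j(0)\big(x_i^\top x_j-(x_i^\top u)(x_j^\top u)\big)>0\qquad(i=1,2,3).
$$
Now let $\alpha\to0$. The numbers $a_k(1)$ do not depend on $\alpha$, so $r(1)$ stays bounded. For each initially live neuron, $\rho_k(1)\to\infty$ and $u_k(1)\to-c_k\hat q_{r(0)}(u_k(0))$. This limit is dead if $c_k=1$. If $c_k=-1$, it is strictly active on all three inputs, and $b_z=0$ near it.

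The two neurons of the third event have limiting directions $Q_{x_1}(u_k(0))$. By Lemma B.1, their projections onto $\Pi$ are almost surely linearly independent. So their features span $z^\perp$, and $G(1)\succeq\mu P_z$ for some $\mu>0$ and all small $\alpha$. Lemma C.1(ii) gives $f(s)\to P_zy$, which is the best linear fit. ∎

**Remark E.1.** Replace (1.1) by $m^{-1/2}\sum_kc_k\sigma(g_ku_k^\top x)$, and take one unit input $x$ with label $y>0$. The first step is the same in both models. Since $\sqrt m\min_k\gamma_k\to\infty$ in probability, the event that $r(0)>0$ and all $g_k(1)>0$ has probability tending to $\mathbb P(N(0,1/2)>y)>0$.

On this event, for all sufficiently small $\alpha$, every neuron with $c_k=1$ has $x^\top u_k(1)<0$ and a positive gain. Such a neuron never moves again. The remaining neurons have nonpositive output, whatever their gains. Hence $f(s)\le0<y$ for all $s\ge1$. Theorem 4.1 thus relies on the gains being able to change the sign of a neuron's output.
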